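# Lower Bounds for Balance-Guided Forests with Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balance-Guided Forest (BGF) selects features for covariate balancing by multiplying residual imbalance with an outcome contrast. Its known polynomial risk bound assumes independent covariates and a step propensity score. We show that the bound does not extend to general additive models, even when BGF is given the true outcome regressions. For each fixed depth $d$, we construct a nearly uniform covariate density and a linear outcome with a confounder that has zero contrast in every node. Suppose the tuning constants are fixed, at least $d+2$ coordinates are offered per node, and each child must receive a fixed fraction of its parent. With proportional subsampling and polynomially many trees, the worst-case error is then at least of order $1/\log n$. Without subsampling, the worst-case risk stays bounded away from zero, however the number of trees is chosen. A forest with prespecified cuts has error $O_P(n^{-1/2})$ on the same laws. For full-sample stumps with no child-fraction constraint and at least three offered coordinates, we also locate the threshold for pointwise consistency. A forest of $o(\sqrt n)$ trees fails at some fixed law. If $\sqrt n\ll B\ll n$, then $B$ trees are consistent at every regular additive law with overlap.

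## 1. Introduction

A weighting estimator removes bias only along the functions that it balances. Kernel balancing fixes these functions in advance and attains root-$n$ error over suitable smoothness classes (Wong and Chan, 2018; Kallus, 2020). Learning the functions from data can save balancing effort, but it can also omit a confounder. The question is whether a method that keeps adding features must soon recover what it has omitted.

The Balance-Guided Forest of Yi and Bradic (2026) appears well placed to do so. It refits its weights after each tree, so a feature that has been balanced should stop attracting splits. For stumps, Yi and Bradic prove consistency and a polynomial risk bound. They assume additive outcomes, a uniform product covariate law, an additive step propensity, and a lower bound on the outcome contrasts. They also note that a pure interaction gives stumps no guidance. That example is not additive, and trees of depth two can represent it.

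We show that BGF can fail with *linear* outcomes at *every fixed depth*. Weak dependence among the covariates can cancel the contrast of a confounder in all nodes, leaving a score of order $1/n$. Feedback then reaches the confounder only after all competing scores have fallen to that level. We identify three mechanisms that keep them above it: subsampling noise, the ridge penalty, and a forest with fewer than $\sqrt n$ trees.

At depth one, our confounder is a suppressor variable in the classical sense (Conger, 1974; Wilming et al., 2022). Lower bounds for greedy prediction trees often hide the signal in an interaction, sometimes behind variables that distract the split search (Blanc et al., 2021; Tan et al., 2024; Wang et al., 2026). We borrow the idea of distracting variables. Here they must keep winning although the weights are repeatedly recalibrated against them. CART with growing depth is consistent for additive models with dependent covariates (Klusowski and Tian, 2024), so the depth restriction matters. Our control of the refits adapts the localization argument of Hirshberg and Wager (2021), developed further by Kong (2025), and makes it uniform over forests of every size.

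The lower bounds hold for fixed tuning constants, true outcome regressions, $m_{\rm try}\ge d+2$, and a minimum child fraction in $(0,1/4]$. Theorem 1 gives a logarithmic lower bound for the subsampled algorithm over a smooth one-parameter family. Theorem 2 shows that the full-sample algorithm is not uniformly consistent for any forest size, and that $o(\sqrt n)$ trees fail at a fixed law. Theorem 3 shows that the order $\sqrt n$ is sharp for full-sample stumps. It needs no product law, step propensity, or contrast condition.

## 2. Balancing with Weight Feedback

### 2.1. The model

We observe i.i.d. copies of $(X,A,Y)$, with $X\in[0,1]^p$ and $A\in\{0,1\}$. Let $Q$ be the law of $X$ and $P_a$ its law given $A=a$. Put
$$
e_a(x)=\Pr(A=a\mid X=x),\qquad \pi_a=\Pr(A=a),\qquad w_a^\star=\pi_a/e_a,
$$
and $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$. Under unconfoundedness, the average treatment effect is $\theta=Q(\mu_1-\mu_0)$. Let $C>1$ be the weight cap used by the algorithm.

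**Assumption 1 (Regular additive laws).** The density of $Q$ is bounded above and away from zero. Both arms satisfy $\pi_a>0$ and $w_a^\star\le C_*<C$. Each $\mu_a$ is a sum of absolutely continuous univariate functions with square-integrable derivatives, and $\operatorname{Var}(Y\mid X,A)$ is bounded.

### 2.2. The algorithm

For a sample of size $n$, write $Q_n$ and $P_{n,a}$ for the pooled and within-arm empirical laws, and $n_a$ for the arm size. The imbalance of weights $v$ on a set $D$ is
$$
I(v;D)=P_{n,a}(v\mathbf 1_D)-Q_n(D).
$$
Given $t$ trees, the *refit* in arm $a$ solves
$$
\min_{0\le v\le C,\ P_{n,a}v=1}\ P_{n,a}v^2+U(v),
\qquad U(v)=\frac{n_a}{\lambda t}\sum_{\ell}I(v;\ell)^2. \tag{1}
$$
The sum runs over the leaves of all trees, with multiplicity. This is the program of Yi and Bradic (2026), written for weights of mean one.

BGF uses independent structure and analysis samples $\mathcal D_S$ and $\mathcal D_A$, each of size $n$. Subscripts $S$ and $A$ identify their empirical laws. Starting from $v_0=v_1=1$, it grows each tree on a fresh uniformly chosen subset $J$ of $s$ structure observations. Let
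$$
\omega_a(D)=n_a^{-1}\sum_{i\in J:\,A_i=a}v_a(X_i)\mathbf 1_D(X_i).
$$
For a coordinate split $N=L\cup R$, let $\widehat q$ be the fraction of the growth observations in $N$ that lie in $L$. Let $H_a$ be the average of a supplied regression $\widehat\mu_a$ over the growth observations in $L$, minus its average over those in $R$. The score is
$$
\sum_{a=0}^1\widehat\delta_a^{\,2}H_a^2,\qquad
\widehat\delta_a=\omega_a(L)-\widehat q\,\omega_a(N). \tag{2}
$$
We call its square root the *amplitude* of the split.

Each node of depth less than $d$ is offered $m_{\rm try}$ random coordinates and takes the best admissible split among them. A split is admissible if each child has at least $m$ growth observations and at least a fraction $\alpha$ of those in its parent. After each tree, both arms are refitted on $\mathcal D_S$ with $\lambda=\lambda_S$. Refitting the first $B$ trees on $\mathcal D_A$ with $\lambda=\lambda_A$ gives weights $\widehat v_a$ and the estimate
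$$
\widehat\theta_B=P_{A,1}(\widehat v_1Y)-P_{A,0}(\widehat v_0Y).
$$

Throughout, $p,d,m,m_{\rm try},\alpha,C$ and $\lambda_S,\lambda_A>0$ are fixed. Unless stated otherwise, $\widehat\mu_a=\mu_a$.

## 3. A Confounder with No Outcome Contrast

### 3.1. The covariate law

Let $p\ge d+2$, and label the coordinates $X_0,\ldots,X_d,W_1,\ldots,W_{p-d-1}$. The $W_j$ are independent uniform variables, independent of the other coordinates. We call them *decoys*.

Let $\psi_0,\psi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and define
$$
\Lambda_k(x\mid y)=\sum_{i=0}^k\psi_i(x)\int_0^1\psi_i(u-y)\,du.
$$
This has degree at most $k$ in $y$, and $\Lambda_k(x\mid0)=1$. For every polynomial $f$ of degree at most $k$, expanding $f(\cdot+y)$ in the Legendre basis gives
$$
\int_0^1 f(x+y)\Lambda_k(x\mid y)\,dx=\int_0^1f(u)\,du. \tag{3}
$$
For $0<\epsilon\le1/2$, set $M_0=x_0$ and $M_j=x_j+\epsilon M_{j-1}$, so that $0\le M_j\le2$. Give $(X_0,\ldots,X_d)$ the density
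$$
q(x_0,\ldots,x_d)=\prod_{j=1}^d\Lambda_{2^{d-j}}(x_j\mid\epsilon M_{j-1}). \tag{4}
$$
Each factor integrates to one in $x_j$ by (3), and tends uniformly to one as $\epsilon\to0$. Fix $\epsilon$ so small that all factors are positive. The density can thus be as close to uniform as we wish. The outcome regression is the linear function
$$
\mu=M_d+\sum_jW_j=\sum_{j=0}^d\epsilon^{d-j}X_j+\sum_jW_j.
$$

**Lemma 1 (Zero contrast at every depth up to $d$).** *If a box $D$ of positive mass leaves at least one of $X_1,\ldots,X_d$ unconstrained, then $Q(\mu\mid D)$ does not depend on its $X_0$ side. In particular, every split on $X_0$ in a tree of depth at most $d$ has zero population contrast.*

**Example 1.** For $d=1$, the density is $1-12\epsilon x_0(x_1-1/2)$. Hence $\mathbb E(X_1\mid X_0)=1/2-\epsilon X_0$, which cancels the term $\epsilon X_0$ in $\mu$. The doubling degrees in (4) preserve this cancellation after conditioning on further coordinates.

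### 3.2. Treatment and outcome

Set $Y(0)=Y(1)=\mu(X)+\xi$, with independent standard normal noise $\xi$. Then $\theta=0$. Define
$$
\Gamma=X_0-\mathbb E_Q(X_0\mid X_1,\ldots,X_d),\qquad
b_*=Q(\mu\Gamma)=\epsilon^dQ\Gamma^2>0.
$$
The function $\Gamma$ is smooth and $|\Gamma|\le1$. Fix $\tau_0\in(0,1/4]$ with $(1-2\tau_0)^{-1}<C$. Let $\mathbb P_{\tau,\varphi}$ be the law with propensity
$$
e_1=\tfrac12(1+\tau\Gamma+\phi),\qquad \phi=\sum_j\varphi(W_j). \tag{5}
$$
The family $\mathcal P$ consists of these laws with $0\le\tau\le\tau_0$, $\int_0^1\varphi=0$, and $p\|\varphi\|_\infty\le\tau_0$. Its members share $Q$ and $\mu$. Each satisfies Assumption 1, with $\pi_a=1/2$ and $1/4\le e_1\le3/4$.

## 4. Theory

We study the subsampled algorithm first, then the full-sample algorithm, and finally the forest size at which stumps become consistent. The proofs are in Appendices A–C. As a reference point, the family $\mathcal P$ is easy for the same calibration program when the cuts are fixed in advance.

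**Proposition 1 (Prespecified cuts).** *Use one stump at each interior multiple of $1/\lceil\sqrt n\rceil$ in each coordinate. The resulting estimator has error $O_P(n^{-1/2})$, uniformly over $\mathcal P$.*

This is an instance of the usual kernel-balancing guarantee. It shows that the losses below come from split selection.

### 4.1. Subsampled trees

**Theorem 1 (Logarithmic lower bound).** *Let $d\ge1$, $d+2\le m_{\rm try}\le p$, $0<\alpha\le1/4$, and $s=\lfloor\gamma n\rfloor$ for a fixed $\gamma\in(0,1)$. There are constants $c_0,c_1,c>0$ with the following property. If $1\le B_n\le\exp(n^{c_0})$ and $\tau_n=c_1/\log(nB_n)$, then*
$$
\mathbb P_{\tau_n,0}\left\{\min_{1\le B\le B_n}(\widehat\theta_B-\theta)\ge\frac{c}{\log(nB_n)}\right\}\longrightarrow1.
$$

With polynomially many trees, the worst-case mean-squared error is therefore at least of order $(\log n)^{-2}$. The worst case is taken over a one-parameter family with smooth propensities. The hypotheses include the tuning of the main simulations in Yi and Bradic (2026), at each finite depth used there.

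In this family the decoys are unrelated to treatment. Each new subsample nevertheless gives them a fresh imbalance, which the preceding refit cannot anticipate. That imbalance is large enough to keep $X_0$ out of all $B_n$ trees.

### 4.2. Full-sample trees

The consistency theorem of Yi and Bradic takes $s=n$, which removes subsampling noise. Two other obstacles remain.

**Theorem 2 (Nonvanishing error).** *Let $d\ge1$, $d+2\le m_{\rm try}\le p$, $s=n$, and $0<\alpha\le1/4$. If $d=1$, the value $\alpha=0$ is also allowed. There is a constant $c>0$ such that the following hold.*

*(a) There are laws $\mathbb P_n\in\mathcal P$ with*
$$
\liminf_{n\to\infty}\ \mathbb P_n\Big\{\inf_{B\ge1}(\widehat\theta_B-\theta)\ge c\Big\}>0.
$$

*(b) If $\liminf B_n/\sqrt n=0$, there is a fixed law $\mathbb P\in\mathcal P$ with*
$$
\limsup_{n\to\infty}\ \mathbb P\Big\{\min_{1\le B\le B_n}(\widehat\theta_B-\theta)\ge c\Big\}=1.
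$$

Part (a) covers all forest sizes at once. No rule for choosing $B$, even one that knows $\theta$, gives a vanishing worst-case risk over $\mathcal P$.

Both parts rest on the same fact. After $t$ trees, the weight function has total variation $O_P(\min\{t,\sqrt n\})$ along each coordinate, where the second bound comes from the ridge penalty. It cannot correct a propensity component that oscillates faster than this. The imbalance that remains on the decoys keeps attracting splits.

**Remark 1 (Estimated regressions).** Theorems 1 and 2(b) also hold for independently fitted regressions with $\|\widehat\mu_a-\mu\|_\infty=O_P(n^{-1/2})$, such as correctly specified least squares. Every contrast then changes by $O_P(n^{-1/2})$, which the amplitude comparisons in their proofs absorb.

### 4.3. The square-root threshold

For stumps, the order $\sqrt n$ in Theorem 2(b) cannot be increased.

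**Theorem 3 (Consistency above the threshold).** *Let $d=1$, $s=n$, $\alpha=0$, and $1\le m_{\rm try}\le p$. If $B_n/\sqrt n\to\infty$ and $B_n/n\to0$, then $\widehat\theta_{B_n}\to\theta$ in probability at every fixed law satisfying Assumption 1.*

The proof shows that, at some iteration, the largest available score is $o_P(1/n)$. An empirical contrast has order at least $n^{-1/2}$ even when its population value is zero. Such a small score therefore forces balance in every coordinate. The score bound of Yi and Bradic has order $1/B+1/n$ and does not reach this level.

For $m_{\rm try}\ge3$ and $B_n=o(n)$, Theorems 2(b) and 3 place the threshold for consistency over Assumption 1 at $B_n\asymp\sqrt n$.

## 5. Discussion

Independent covariates make an outcome contrast a reliable sign of relevance. Under arbitrarily weak dependence, a confounder can have no contrast, and BGF must find it through sampling error. Full-sample stumps eventually do so at every fixed regular additive law, but not uniformly.

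Our examples rely on cancellation, and their constants become small as the depth grows. They limit the guarantees available for BGF and do not describe its typical performance. They also do not cover regressions fitted at slower than the parametric rate. We leave open the boundary case $B\asymp\sqrt n$, an analogue of Theorem 3 for deeper trees, and an upper bound matching Theorem 1.

## References

Blanc, G., Lange, J., Qiao, M., and Tan, L.-Y. (2021). Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819.

Conger, A. J. (1974). A revised definition for suppressor variables. *Educational and Psychological Measurement* 34, 35–46.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62), 1–54.

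Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

Siegel, J. W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory* 68, 3354–3361.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics* 5, 192–203.

Wang, Y., McTavish, H., Babbar, V., Seltzer, M., and Rudin, C. (2026). CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.

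Wilming, R., Budding, C., Müller, K.-R., and Haufe, S. (2022). Scrutinizing XAI using linear ground-truth data with suppressor variables. *Machine Learning* 111. arXiv:2111.07473.

Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* 105, 199–213.

Yi, F. and Bradic, J. (2026). Balance-guided forest for causal effect estimation. arXiv:2611.05723.

# Appendices

The positive constants $K$ and $c$ may change between lines and do not depend on $n$. "With high probability" means with probability tending to one. Within-arm empirical process bounds are applied conditionally on the treatment labels.

## A. Identities and Uniform Bounds

### A.1. Proof of Lemma 1

The decoys are independent of $(X_0,\ldots,X_d)$, so it suffices to treat $M_d$. Suppose $X_j$ is unconstrained, where $1\le j\le d$. Let $D_<$ and $D_>$ be the constraints on the coordinates before and after it. For $i\in\{0,1\}$,
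$$
\mathbb E(M_d^i\mathbf 1_{D_>}\mid X_0,\ldots,X_j)
=\int_{D_>}M_d^i\prod_{l>j}\Lambda_{2^{d-l}}(x_l\mid\epsilon M_{l-1})\,dx_{j+1}\cdots dx_d.
$$
For fixed $x_{j+1},\ldots,x_d$, each $M_l$ with $l\ge j$ is affine in $M_j$. The right side is therefore a polynomial $f_i(M_j)$ whose coefficients depend only on $D_>$. Its degree is at most $1+\sum_{l>j}2^{d-l}=2^{d-j}$.

By (3), $\mathbb E\{f_i(M_j)\mid X_0,\ldots,X_{j-1}\}=\int_0^1f_i$. Thus $Q(M_d^i\mathbf 1_{D_<}\mathbf 1_{D_>})=Q(D_<)\int_0^1f_i$, and the ratio of the cases $i=1$ and $i=0$ does not involve $D_<$. A node of depth at most $d-1$ constrains at most $d-1$ coordinates, which gives the last assertion. ∎

### A.2. Refits over arbitrary forests

**Lemma 2 (Uniform calibration bounds).** *There is $\beta=\beta(p)\in(0,1/4)$ such that the solution $v$ of (1), with $U=U(v)$, has the following properties.*

*(a) It extends to the cube as $v=\operatorname{clip}_{[0,C]}(g)$, where*
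$$
g=\zeta_0+\sum_\ell\zeta_\ell\mathbf 1_\ell,\qquad
\sum_\ell|\zeta_\ell|\le(2^dnU/\lambda)^{1/2},\qquad U=O_P(1).
$$

*(b) Let $0\le w\le C$ be deterministic. For forests whose leaves all satisfy $P_a(w\mathbf 1_\ell)=Q(\ell)$,*
$$
P_{n,a}v^2+2U\le P_aw^2+O_P(n^{-\beta}).
$$

*(c) For deterministic $|h|\le1$, we have $\sup_D|(P_{n,a}-P_a)(vh\mathbf 1_D)|=o_P(1)$, where $D$ ranges over boxes.*

*The bounds hold simultaneously over forests of depth at most $d$ and of any size. Their tail probabilities are uniform in $w$, in $h$, and over laws with $\pi_a$ bounded below and $w_a^\star\le C_*$.*

*Proof.* Let $\mathcal H$ be the absolutely convex hull of the box indicators. Boxes form a VC class, so van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.6.9) give a $\beta\in(0,1/4)$ with
$$
\sup_P\log N(\eta,\mathcal H,L_2(P))\le K\eta^{-2+8\beta}. \tag{6}
$$
For any uniformly bounded class satisfying (6), $\sup_f|(P_n-P)f|=O_P(n^{-1/2})$. If also $Pf^2\le\delta^2$ on the class, Theorem 2.1 of van der Vaart and Wellner (2011) gives
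$$
\mathbb E\sup_f\sqrt n\,|(P_n-P)f|\le K\delta^{4\beta}\big(1+\delta^{4\beta-2}n^{-1/2}\big). \tag{7}
$$
Taking absolute values or multiplying by a fixed bounded function preserves (6).

*Part (a).* As in Yi and Bradic (2026), the Karush–Kuhn–Tucker conditions give the clipped form with $\zeta_\ell=-n_aI(v;\ell)/(\lambda t)$. There are at most $2^dt$ leaves, so Cauchy–Schwarz bounds $\sum_\ell|\zeta_\ell|$ as stated. Moreover,
$$
P_{n,a}(vg)-Q_ng=\sum_\ell\zeta_\ell I(v;\ell)=-U. \tag{8}
$$
With high probability, $\widetilde w=w_a^\star/P_{n,a}w_a^\star$ is feasible and takes values in $[c,C-c]$. Its imbalance is $O_P(n^{-1/2})$ uniformly over boxes. Comparing $v$ with $\widetilde w$ in (1) gives $U=O_P(1)$.

*Part (b).* Considering $g<0$, $0\le g\le C$, and $g>C$ separately shows that $g(v-\widetilde w)\ge c|g|-K$. By (8) and part (a),
$$
cP_{n,a}|g|\le K+Q_ng-P_{n,a}(\widetilde wg)
\le K+\sum_\ell|\zeta_\ell|\,|I(\widetilde w;\ell)|=O_P(1).
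$$
It follows that $|\zeta_0|\le P_{n,a}|g|+\sum_\ell|\zeta_\ell|=O_P(\sqrt n)$. Outside an event of arbitrarily small probability, we therefore have
$$
f=g/(K\sqrt n)\in\mathcal H \tag{9}
$$
for every forest, provided $K$ is large enough. Since $P_{n,a}|f|=O_P(n^{-1/2})$, the uniform bound following (6) gives $P_a|f|=O_P(n^{-1/2})$. As $|f|\le1$ and $Q\le C_*P_a$, both $P_af^2$ and $Qf^2$ are $O_P(n^{-1/2})$.

The hypothesis on $w$ gives $P_a(wg)=Qg$. Applying (7) with $\delta$ a constant multiple of $n^{-1/4}$ yields
$$
Q_ng-P_{n,a}(wg)=(Q_n-Q)g-(P_{n,a}-P_a)(wg)=O_P(n^{-\beta}).
$$
Clipping implies $(g-v)(v-w)\ge0$ pointwise. Hence, by (8),
$$
P_{n,a}\{v(v-w)\}\le P_{n,a}\{g(v-w)\}=-U+O_P(n^{-\beta}).
$$
Now use $2v(v-w)\ge v^2-w^2$ and $P_{n,a}w^2=P_aw^2+O_P(n^{-1/2})$.

*Part (c).* On the event (9), the functions $vh\mathbf 1_D$ belong to a deterministic class bounded by $C$. By (6), its log covering number at a fixed radius $\eta$ is at most $K_\eta n^{1-4\beta}$. Symmetrization and Hoeffding's maximal inequality bound the expected supremum by $K\eta+K_\eta n^{-2\beta}$. Let $n\to\infty$ and then $\eta\to0$. ∎

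### A.3. Proof of Proposition 1

Put $G=\lceil\sqrt n\rceil$. For one arm and one coordinate, let $I(u)$ be the analysis imbalance on the half-space where that coordinate is at most $u$. Lemma 2(a) gives $G^{-1}\sum_iI(i/G)^2=O_P(1/n)$. Since $I$ is a difference of two distribution functions,
$$
\int_0^1|I(u)|\,du\le\frac2G\sum_i|I(i/G)|+\frac1G=O_P(n^{-1/2}).
$$
This integral bounds the imbalance in the coordinate mean. Linearity gives $P_{A,a}(\widehat v_a\mu)-Q_A\mu=O_P(n^{-1/2})$. The weighted noise has conditional variance at most $C/n_a$. ∎

## B. Proofs of the Lower Bounds

### B.1. Forests that omit the confounder

Call a forest *blind* if it has no split on $X_0$. We include the empty forest, for which $v=1$ and $U=0$.

**Lemma 3 (Bias of a blind forest).** *Suppose $\|\varphi\|_\infty\le\kappa$. Simultaneously over blind forests, and uniformly over such laws in $\mathcal P$,*
$$
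P_{n,a}(v-1)^2+2U\le2p^2\kappa^2+O_P(n^{-\beta}), \tag{10}
$$
$$
\widehat\theta-\theta\ge2\tau b_*-K\kappa-O_P(n^{-\beta/2}). \tag{11}
$$

*Proof.* Put $\sigma=2a-1$, so that $dP_a/dQ=1+\sigma(\tau\Gamma+\phi)$. The function $\Gamma$ has conditional mean zero given the coordinates other than $X_0$. Thus $w=(1+\sigma\phi)^{-1}\le C$ balances every leaf of a blind forest, and
$$
P_aw^2-1=Q\{\phi^2/(1+\sigma\phi)\}\le2p^2\kappa^2.
$$
Lemma 2(b) gives (10).

The unweighted difference in means is $2\tau b_*+2Q(\mu\phi)+O_P(n^{-1/2})$. By Cauchy–Schwarz, weighting changes the mean of arm $a$ by at most $\{P_{A,a}(\widehat v_a-1)^2\,P_{A,a}Y^2\}^{1/2}$. Together with (10), this proves (11). ∎

It remains to show that BGF grows a blind forest. Since $m_{\rm try}\ge d+2$, every node is offered a decoy. We show that this decoy has a split with larger amplitude than every split on $X_0$, whenever the preceding trees and the ancestors of the node omit $X_0$. Induction over trees and nodes then gives blindness.

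Put $\varrho=\alpha^{d-1}$, with $\varrho=1$ if $d=1$. Suppose the growth-sample averages of $\mathbf 1_D$ and $\mu\mathbf 1_D$ are within $o(1)$ of their expectations, uniformly over boxes. Every node eligible for splitting then has $Q(N)\ge\varrho/2$.

In any box with $Q(N)\ge\varrho/2$, each decoy side has length at least $\varrho/2$. Call a cut in the middle third of that side *central*. It gives each child at least one third of $Q(N)$, and its population contrast has magnitude equal to half the side length. Consequently, for large $n$,
$$
\text{every central cut is admissible and has }|H_1|\ge\varrho/5. \tag{12}
$$

### B.2. Proof of Theorem 1

Take $c_0=\beta/3$, $k=\log(nB_n)$, and $\tau=c_1/k$. The constants below do not depend on $c_1$, which is chosen last. Both $n^{-\beta/2}$ and $\sqrt{k/n}$ are $o(1/k)$. By (10) with $\kappa=0$, there is an event of high probability, determined by $\mathcal D_S$, on which $n_a\ge n/3$ and
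$$
\{P_{S,a}(v_a-1)^2\}^{1/2}=o(1/k) \tag{13}
$$
for all blind forests. We may also require on this event that every arm count in every box is within $n^{2/3}$ of its expectation.

*Step 1: splits on the confounder.* Each growth subsample is an i.i.d. sample of size $s$. Apply the VC expectation bound, the bounded differences inequality, and a union bound over $B_n$ subsamples. With high probability, the averages of $\mathbf 1_D$, $\mu\mathbf 1_D$, and $\mathbf 1\{A=a\}\mathbf 1_D$ are within $K\sqrt{k/n}$ of their expectations, for all boxes and all subsamples.

The children of an admissible split each contain a fraction at least $\alpha^d$ of the subsample. For a split on $X_0$, Lemma 1 therefore gives $|H_a|\le K\sqrt{k/n}$. Since $|e_a-1/2|\le\tau/2$, equation (13) also gives
$$
\omega_a(D)=\frac{s}{2n_a}Q(D)+O(\tau)+o(1/k),\qquad
\widehat q=\frac{Q(L)}{Q(N)}+o(1/k).
$$
Thus $|\widehat\delta_a|\le K\tau$ for large $n$. Every admissible split on $X_0$ has amplitude at most
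$$
K\tau\sqrt{k/n}=Kc_1/\sqrt{nk}. \tag{14}
$$

*Step 2: subsampling imbalance on a decoy.* Condition on $\mathcal D_S$ in the event above and on the preceding trees, assumed blind. Set $y_i=(n/n_1)A_iv_1(X_i)\in[0,3C]$.

Boxes cut out at most $(n+1)^{2p}$ subsets of $\mathcal D_S$. For each subset cut out by a box of mass at least $\varrho/2$, fix one such box $N$. Scores and admissibility depend only on the induced sample partitions, so it suffices to study these representatives.

Fix $N$ and a decoy. Divide the middle third of its side into $k'=\lceil K_1k\rceil$ equal intervals, with endpoints $u_0<\cdots<u_{k'}$. Let $D_1,\ldots,D_{k'}$ be the corresponding slabs of $N$. Each has mass at least $\varrho/(6k')$, and so contains at least $cn/k'$ observations from each arm.

Controls have $y_i=0$. By (13), all but $o(n/k')$ treated observations have $y_i\ge1/2$. Hence, for every real $z$,
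$$
\sum_{i:X_i\in D_l}(y_i-z)^2\ge cn/k'. \tag{15}
$$
Define $T_l(z)=\sum_{i\in J:X_i\in D_l}(y_i-z)$.

Suppose first that $J$ includes each index independently with probability $s/n$. For fixed $z\in[0,3C]$, the variables $T_l(z)$ are then independent. They are sums of bounded independent terms and have variance at least $cn/k'$ by (15). The Berry–Esseen theorem gives an $\eta>0$ such that, for large $n$,
$$
\Pr\{|T_l(z)|\le\eta\sqrt{n/k'}\}\le1/2.
$$
The event $|J|=s$ has probability at least $1/(n+1)$, because $s$ is a mode of $|J|$. Conditioning on it recovers the actual subsampling scheme. Under that scheme,
$$
\Pr\Big\{\max_l|T_l(z)|\le\eta\sqrt{n/k'}\Big\}\le(n+1)2^{-k'}.
$$
Take a union bound over trees, representative boxes, decoys, and $z\in n^{-1}\mathbb Z\cap[0,3C]$. The total is at most $KB_nn^{2p+2}2^{-k'}$, which tends to zero when $K_1$ is large.

Let $\bar y$ be the mean of $y_i$ over the growth observations in $N$, and write $\widehat\delta_1(u)$ for the imbalance of the cut at $u$. By (2),
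$$
n\{\widehat\delta_1(u_l)-\widehat\delta_1(u_{l-1})\}=T_l(\bar y).
$$
Rounding $\bar y$ to the grid changes the right side by at most one. Some central cut therefore has $|\widehat\delta_1|\ge c/\sqrt{nk}$. By (12), its amplitude is at least $c/\sqrt{nk}$ as well.

*Step 3: conclusion.* Choose $c_1$ so small that this amplitude exceeds (14). With high probability, all $B_n$ trees omit $X_0$. Equation (11) with $\kappa=0$ then gives $\min_{B\le B_n}(\widehat\theta_B-\theta)\ge b_*\tau$ with high probability. ∎

### B.3. Proof of Theorem 2

Take $\tau=\tau_0$. Fix $\kappa>0$ so small that $p\kappa\le\min\{\tau_0,\varrho/64\}$ and the term $K\kappa$ in (11) is at most $\tau_0b_*/2$. We use only functions with $\|\varphi\|_\infty\le\kappa$. With high probability, every blind forest then has error at least $\tau_0b_*$.

*Step 1: splits on the confounder.* Define
$$
\Xi_n=\sqrt n\,\sup_D\max\{|(Q_S-Q)\mathbf 1_D|,\ |(Q_S-Q)(\mu\mathbf 1_D)|\}.
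$$
Its distribution is the same throughout $\mathcal P$. By Donsker's theorem, it converges to the norm of a tight centered Gaussian process. Such a process gives positive probability to every open ball about zero. Therefore
$$
\Xi_n=O_P(1),\qquad \liminf_n\Pr(\Xi_n<\eta)>0\quad\text{for every }\eta>0. \tag{16}
$$

When $n_a\ge n/3$, the cap gives $\omega_a(D)\le3CQ_S(D)$. As in Yi and Bradic (2026), this implies
$$
|\widehat\delta_a|=|(1-\widehat q)\omega_a(L)-\widehat q\,\omega_a(R)|\le3CQ_S(N)\widehat q(1-\widehat q).
$$
With $\widetilde\mu=\mu-Q(\mu\mid N)$, we also have
$$
Q_S(N)\widehat q(1-\widehat q)H_a=(1-\widehat q)Q_S(\widetilde\mu\mathbf 1_L)-\widehat q\,Q_S(\widetilde\mu\mathbf 1_R).
$$
For a split on $X_0$, Lemma 1 gives $Q(\widetilde\mu\mathbf 1_L)=Q(\widetilde\mu\mathbf 1_R)=0$. Every such split therefore has amplitude at most
$$
K\Xi_n/\sqrt n. \tag{17}
$$

*Step 2: imbalance left by an oscillating propensity.* For an integer $\nu$, let $r_\nu$ equal $1$ on the first half and $-1$ on the second half of each period $(i/\nu,(i+1)/\nu]$. Suppose $\varphi r_\nu$ has the same average $\chi>0$ on every period.

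Let $v$ be the treated-arm weight function of a blind forest with $t$ trees. Let $V$ be its largest total variation along a line parallel to a decoy axis. Such a line crosses at most $2^dt$ cuts. Also, clipping does not increase variation, and $U\le1$ with high probability by (10). Lemma 2(a) thus gives
$$
V\le\min\{C2^dt,\ 2(2^dn/\lambda_S)^{1/2}\}. \tag{18}
$$

Fix a decoy $W_j$ and a box $N$ with $Q(N)\ge\varrho/2$ that does not constrain $X_0$. Let $D$ be the part of $N$ formed by the complete periods in the middle third of its $W_j$ side. For large $\nu$, $Q(D)\ge\varrho/8$.

The function $r_\nu\mathbf 1_D=r_\nu(W_j)\mathbf 1_D$ is a linear combination of left-child indicators of central cuts. The absolute values of the coefficients sum to at most $4\nu$. Taking the same combination of the imbalances gives
$$
4\nu\max_{\rm central}|\widehat\delta_1|
\ge P_{S,1}(vr_\nu\mathbf 1_D)-\frac{\omega_1(N)}{Q_S(N)}Q_S(r_\nu\mathbf 1_D)
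=Q\{vr_\nu\mathbf 1_D(1+\phi)\}+o_P(1).
$$
The equality uses Lemma 2(c), the identity $Q(r_\nu\mathbf 1_D)=0$, and the fact that $vr_\nu\mathbf 1_D$ does not involve $X_0$.

Let $\bar v$ average $v$ in $W_j$ over each period. Then $Q|v-\bar v|\le V/\nu$, and
$$
Q\{\bar vr_\nu\mathbf 1_D(1+\phi)\}=\chi\,Q(v\mathbf 1_D).
$$
Since $1/2\le dP_1/dQ\le3/2$, Lemma 2(c) and (10) give
$$
Q(v\mathbf 1_D)\ge\tfrac23P_1(v\mathbf 1_D)\ge\tfrac23(\varrho/16-2p\kappa)-o_P(1)\ge\varrho/48-o_P(1).
$$
Combining these bounds,
$$
4\nu\max_{\rm central}|\widehat\delta_1|\ge\frac{\chi\varrho}{48}-\frac{2V}{\nu}-o_P(1). \tag{19}
$$
This holds simultaneously over blind forests, boxes $N$, and decoys. The tail probabilities of the remainder are uniform in $\varphi$ and $\nu$.

*Step 3: part (a).* Take $\varphi=\kappa r_\nu$ with $\nu=\lceil K_2\sqrt n\rceil$, so that $\chi=\kappa$. By (18), a large constant $K_2$ gives $2V/\nu\le\kappa\varrho/96$ for every $t$. By (12) and (19), with high probability every decoy offers an amplitude of at least $c/\sqrt n$ for as long as the forest is blind. By (16), this exceeds (17) with probability bounded away from zero. On that event the entire infinite sequence of trees omits $X_0$, and (11) proves part (a).

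*Step 4: part (b).* Choose increasing sample sizes $n_i$ and strictly increasing powers of two $\nu_i$ with
$$
B_{n_i}\le16^{-i}\sqrt{n_i},\qquad 4^{-i}\sqrt{n_i}\le\nu_i<2\cdot4^{-i}\sqrt{n_i}.
$$
Take $n_i$ so large that the remainder in (19) is at most $4^{-i}$ with probability at least $1-1/i$. Uniformity allows this choice before $\varphi$ is specified. Now set
$$
\varphi=\kappa\sum_{i\ge1}2^{-i}r_{\nu_i}.
$$
On a period of $r_{\nu_i}$, each slower wave is constant, and each faster wave integrates to zero on both halves. Thus (19) applies with $\nu=\nu_i$ and $\chi=\kappa2^{-i}$.

For $t\le B_{n_i}$, equation (18) gives $V/\nu_i\le K4^{-i}$. With probability tending to one, every decoy therefore offers an amplitude of at least
$$
c2^{-i}/\nu_i\ge c2^{i-1}/\sqrt{n_i}.
$$
Since $\Xi_{n_i}=O_P(1)$, this exceeds (17) with probability tending to one. The first $B_{n_i}$ trees omit $X_0$, and (11) proves part (b). ∎

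## C. Proof of Theorem 3

In this appendix the coordinates are $x_1,\ldots,x_p$, and $q$ and $p_a$ are the densities of $Q$ and $P_a$. Both are bounded above and away from zero. We usually suppress the arm index.

### C.1. Population balancing on a closed set

Let $Z=(Z_1,\ldots,Z_p)$ consist of closed subsets of $[0,1]$, each containing $0$ and $1$. Say that $v$ *balances* $Z$ if $0\le v\le C$ and
$$
P_a(v\mathbf 1\{x_j\le u\})=Q(x_j\le u)\qquad\text{for all }j\text{ and }u\in Z_j.
$$
These functions form a closed convex subset of $L_2(P_a)$ containing $w_a^\star$. Let $v_Z$ be its unique element of least norm, and put $E(Z)=P_av_Z^2$.

Call $F=(F_1,\ldots,F_p)$ *simple* if each $F_j$ is obtained from $[0,1]$ by removing finitely many open intervals with rational endpoints. There are countably many simple sets.

**Lemma 4 (Enlarging the thresholds).** *The infimum of $E(F)$ over simple $F$ containing a relative neighborhood of $Z$ equals $E(Z)$.*

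*Proof.* Clearly $E(F)\ge E(Z)$. Put $\rho=v_Zp_a-q$, and let $\rho_j$ be its $j$th marginal. The primitive of $\rho_j$ vanishes on $Z_j$. Hence $\rho_j=0$ almost everywhere on $Z_j$, and $\rho_j$ integrates to zero over each gap of $Z_j$.

Fix $\eta>0$. Choose finitely many gaps and shrink them slightly to intervals with rational endpoints. Let $F_j$ be the complement of these intervals. We can arrange that $F_j\setminus Z_j$ has measure at most $\eta$, and that the average of $\rho_j$ on each removed interval is at most $\eta$ in absolute value. Define
$$
\widetilde\rho=\rho\prod_j\mathbf 1\{x_j\notin F_j\setminus Z_j\}.
$$
Its marginal $\widetilde\rho_j$ is zero on $F_j\setminus Z_j$ and is within $K\eta$ of $\rho_j$ elsewhere.

Let $h_j$ equal $\widetilde\rho_j$ on $F_j$, and equal the average of $\widetilde\rho_j$ on each removed interval. Then $\|h_j\|_\infty\le K\eta$ and $\int h_j=\int\widetilde\rho$. The function
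$$
\rho'=\widetilde\rho-\sum_jh_j(x_j)+(p-1)\int\widetilde\rho
$$
has marginals $\widetilde\rho_j-h_j$, whose primitives vanish on $F_j$. Thus $v'=w_a^\star+(1-\sqrt\eta)\rho'/p_a$ satisfies the balance equations on $F$. Moreover,
$$
v'=\sqrt\eta\,w_a^\star+(1-\sqrt\eta)(w_a^\star+\widetilde\rho/p_a)+O(\eta).
$$
At each point, $w_a^\star+\widetilde\rho/p_a$ equals $v_Z$ or $w_a^\star$. Since $\pi_a\le w_a^\star\le C_*<C$, we have $0\le v'\le C$ for small $\eta$. Finally, $v'\to v_Z$ in $L_2(P_a)$ as $\eta\to0$. ∎

### C.2. The feedback argument

*Step 1: limits of the refits.* Place the samples for all $n$ on one probability space. By Lemma 2 and $B_n=o(n)$, every subsequence has a further subsequence along which the following hold almost surely, for both arms and both samples:

- The empirical laws converge uniformly over boxes, and $n_a/n\to\pi_a$.
- $(B_n/n)\sup U\to0$, where the supremum is over forests.
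- For every simple $F$, the remainder in Lemma 2(b) with $w=v_F$ tends to zero.

Fix such a realization. Consider any forests with $1\le t\le B_n$ stumps whose threshold sets, with $0$ and $1$ added, converge to $Z$ in Hausdorff distance. We claim that
$$
U\to0,\qquad v\,dP_{n,a}\to v_Z\,dP_a\ \text{ weakly}. \tag{20}
$$
The thresholds eventually lie in any simple neighborhood of $Z$. Lemmas 2(b) and 4 therefore give
$$
\limsup(P_{n,a}v^2+2U)\le E(Z).
$$
Any weak limit point of $v\,dP_{n,a}$ has the form $v_\infty dP_a$ with $0\le v_\infty\le C$. Its marginal distribution functions are continuous, so the convergence to them is uniform. The imbalance at each threshold is at most $(\lambda tU/n_a)^{1/2}\to0$. Hence $v_\infty$ balances $Z$.

For continuous $f$, we have $P_{n,a}v^2\ge P_{n,a}(2vf-f^2)$. Passing to the limit and maximizing over $f$ gives $\liminf P_{n,a}v^2\ge P_av_\infty^2\ge E(Z)$. Thus $U\to0$ and $v_\infty=v_Z$, which proves (20).

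The closed subsets of $[0,1]$ containing $0$ and $1$ form a compact space in Hausdorff distance. The subsequence criterion for convergence in probability now gives
$$
\sup U=o_P(1)\quad\text{over forests of at most }B_n\text{ stumps}. \tag{21}
$$

*Step 2: the largest score falls below $1/n$.* Let $v_t$ be the structure weights after $t$ stumps. Put $U_t=U(v_t)$ and $\mathcal E_t=P_{S,a}v_t^2+U_t$. Let $L_b$ be the left leaf of stump $b$. Let $S_t^*$ be the largest admissible score over all coordinates under the weights at time $t$. We show that
$$
\min_{1\le t<B_n}S_t^*=o_P(1/n). \tag{22}
$$

We refine the energy inequality of Yi and Bradic (2026) by retaining the terms from earlier leaves. The use of nearby earlier cuts parallels the use of dictionary compactness by Siegel and Xu (2022).

The weights $v_t$ minimize $tP_{S,a}v^2+(n_a/\lambda_S)\sum_\ell I(v;\ell)^2$ over a convex set. Expand this quadratic at $v_t$ in the direction $h=v_{t+1}-v_t$. Its linear term is nonnegative. Adding the terms of the new stump and keeping only left leaves gives
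$$
\Delta_t:=t(\mathcal E_{t+1}-\mathcal E_t)+U_{t+1}
\ge tP_{S,a}h^2+\frac{n_a}{\lambda_S}\Big[\sum_{b\le t}\{P_{S,a}(h\mathbf 1_{L_b})\}^2+I(v_{t+1};L_{t+1})^2\Big].
$$
For any $b\le t$,
$$
I(v_t;L_{t+1})=I(v_{t+1};L_{t+1})-P_{S,a}(h\mathbf 1_{L_b})-P_{S,a}\{h(\mathbf 1_{L_{t+1}}-\mathbf 1_{L_b})\}.
$$
Applying Cauchy–Schwarz to the last term yields
$$
I(v_t;L_{t+1})^2\le3\left\{\frac{\lambda_S}{n_a}+\frac{P_{S,a}(L_{t+1}\triangle L_b)}{t}\right\}\Delta_t. \tag{23}
$$

Fix an integer $k$. Consider the blocks $T\le t<2T$ with $T=2^i\lceil\sqrt n\rceil$ and $0\le i<k$. They all lie below $B_n$ for large $n$.

For one block, divide the possible cut ranks in each coordinate into $\lfloor T/(4p^2)\rfloor$ consecutive groups of nearly equal size. At most $T/(4p)$ steps are the first to select a cut from their group. Every other step has an earlier cut with $P_{S,a}(L_{t+1}\triangle L_b)\le K/T$ in both arms, provided $n_a\ge n\pi_a/2$.

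Given the past, a coordinate attaining $S_t^*$ is offered with probability at least $1/p$. With high probability, this occurs at $T/(2p)$ or more steps in each block. At least $T/(4p)$ of these steps also have a nearby earlier cut. For such a step, the selected score equals $S_t^*$ and $\widehat\delta_a=I(v_t;L_{t+1})$. The contrasts are bounded and $T^2\ge n$, so (23) gives
$$
nS_t^*\le K\sum_a\Delta_{a,t}.
$$
Divide by $t$ and sum over these steps. All $\Delta_{a,t}$ are nonnegative, so we may extend the sum to the whole of the $k$ blocks. Telescoping and $P_{S,a}v_t^2\le C$ then give
$$
\frac{k}{8p}\,n\min_tS_t^*\le K\sum_a\sum_t\frac{\Delta_{a,t}}{t}\le2K\{C+(k+1)\sup U\}.
$$
By (21), $n\min_tS_t^*\le K/k$ with high probability. The constant does not depend on $k$, so (22) follows.

*Step 3: small scores force marginal balance.* Let $t_n$ attain the minimum in (22). An arm with constant $\mu_a$ contributes no bias, so consider an arm in which $\mu_a$ is not constant.

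Fix a coordinate $j$ and a rational $u\in(0,1)$. The cut at $u$ is admissible with high probability. If its population contrast is nonzero, then $1/|H_a|=O_P(1)$. Otherwise, $\sqrt nH_a$ has a centered normal limit with variance
$$
\frac{\operatorname{Var}_Q(\mu_a\mid x_j\le u)}{Q(x_j\le u)}+\frac{\operatorname{Var}_Q(\mu_a\mid x_j>u)}{Q(x_j>u)}.
$$
This is positive, because the two conditional means agree and $\mu_a$ is not constant. In both cases $1/|H_a|=O_P(\sqrt n)$. By (22),
$$
|I(v_{t_n};\{x_j\le u\})|\le(S_{t_n}^*)^{1/2}/|H_a|=o_P(1). \tag{24}
$$

*Step 4: the analysis sample.* Pass to a subsequence on which the properties in Step 1 and the countably many limits (24) hold almost surely, and fix a realization. From any further subsequence, extract one along which the threshold sets at times $t_n$ and $B_n$ converge, to $Z'$ and $Z$ respectively. Then $Z'\subseteq Z$.

By (20) and (24), $v_{Z'}$ balances every rational threshold, and hence every threshold. In particular it balances $Z$. Since it has least norm among the functions that balance $Z'$, we get $v_Z=v_{Z'}$.

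Apply (20) to the analysis sample. The measures $\widehat v_a\,dP_{A,a}$ converge weakly to a law with the same univariate marginals as $Q$. The function $\mu_a$ is continuous and additive, so $P_{A,a}(\widehat v_a\mu_a)\to Q\mu_a$. By the subsequence criterion, this convergence holds in probability along the full sequence.

Finally, $P_{A,a}\{\widehat v_a(Y-\mu_a)\}$ has conditional mean zero and conditional variance at most $K/n_a$. Taking the difference between the arms gives $\widehat\theta_{B_n}\to\theta$ in probability. ∎
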